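# Semi-parametric prediction intervals in small areas when the measurement error distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Small area predictions often rely on a covariate that is itself a survey estimate. The variance of its error is usually available, but the distribution is not. For the Fay–Herriot model with normal random effects and sampling errors, Datta, Delaigle, Hall and Wang (2018) analysed prediction intervals assuming that this distribution is known and of Laplace type. We construct intervals that use only the error variance. Under moment conditions and a local smoothness condition of order $\ell$, and if the covariate or its error is bounded, we estimate the predictive distribution in total variation at the minimax rate $n^{-\ell/(2\ell+1)}$. Without boundedness, and for equal sampling variances, we find the minimax exponent as a function of $\ell$ and of a tail index. The same rate holds when $\ell$ is below an explicit threshold, and above it a power of $n$ is lost. When the error distribution is known, we remove the threshold for a class that includes Laplace and logistic errors. We also show by a counterexample that the root-$n$ rate stated in the earlier paper, for the conditional distribution at nonzero values of the noisy covariate, is incorrect.

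**Keywords:** Conditional coverage; deconvolution; Fay–Herriot model; Hermite functions; minimax rate.

## 1 Introduction

Direct survey estimators for small areas are noisy, and the model of Fay and Herriot (1979) improves them by regression on auxiliary variables. Those variables frequently come from another survey. Ybarra and Lohr (2008) showed that ignoring their errors can be harmful, and corrected the point predictor using the error variances.

Datta, Delaigle, Hall and Wang (2018), DDHW below, constructed prediction intervals by estimating the conditional distribution $F$ of the area mean, given the data for that area. They leave the distribution of the true covariate unspecified. Their theory requires a known error distribution, whose characteristic function has no zeros and is asymptotic to a multiple of $t^{-2r}$ for an integer $r\ge1$. Let $w$ be the observed covariate, $h$ a bandwidth and $\ell$ an order of smoothness. Their Theorem 1 states the pointwise rate $(nh)^{-1/2}+h^\ell$ if $w=0$ and $n^{-1/2}+h^\ell$ if $w\ne0$. Its version for compact sets loses a factor $n^\eta$. Their results on quantiles and coverage are built on that theorem.

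We obtain the bound $(nh)^{-1/2}+h^\ell$ without knowing the error distribution, provided that $\ell$ is below a threshold $\ell^*$. There is no such restriction if the covariate or its error is bounded. The bound is in expected total variation, has no factor $n^\eta$, and needs no condition on the characteristic function. Lower bounds show that the optimised rate and the threshold are both sharp. They hold for every $w$, and we show directly that the DDHW estimator itself need not attain the faster rate stated for $w\ne0$.

Carroll, Delaigle and Hall (2009) and Jiang and Ma (2024) also study prediction from contaminated covariates. Their target is an observable response, and the latter paper controls marginal coverage. Li and Vuong (1998) recover an unknown error distribution from a second indicator, assuming nonvanishing characteristic functions. We never estimate that distribution. For normal means without covariates, Xie (2026) shows that posterior quantiles have logarithmic minimax rates over Sobolev classes. Kim and Sen (2026), whose work is closest to our deconvolution step, obtain polynomial rates when the prior has a normal component. Polynomial rates for supersmooth targets are familiar from Pensky and Vidakovic (1999) and Butucea and Comte (2009). Hermite functions are an established tool for normal mixtures (Kim, 2014; Wager, 2015; Polyanskiy and Wu, 2021). We combine them with one bandwidth per coefficient, in the manner of hyperbolic cross approximation.

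Section 2 describes the estimator and Section 3 its properties. Section 4 treats known error distributions and gives the counterexample. Proofs are in Section 5 and the appendices. Our results are theoretical, and we do not address data-driven choice of the smoothness and tail parameters.

## 2 Model and estimators

### 2.1 Model and data

We observe $(Q_j,W_j,Y_j)$, $1\le j\le n$, where
$$Y_j=T_j+\epsilon_j,\qquad T_j=\beta_0+\beta_1X_j+\beta_2^{\rm T}Q_j+V_j,\qquad W_j=X_j+U_j. \tag{2.1}$$
All of the $Q_j,X_j,U_j,V_j,\epsilon_j$ are independent, and only the law of $\epsilon_j$ depends on $j$. As in the theory of DDHW, $V_j\sim N(0,\sigma^2)$ and $\epsilon_j\sim N(0,\tau_j)$, with known $\tau_j\le\bar\tau$. The error $U$ has mean zero, known variance $\sigma_U^2$ and an unknown density $f_U$. The distribution $F_X$ and the vector $\theta=(\beta_0,\beta_1,\beta_2,\sigma^2)$ are unknown, with $\sigma^2$ in a given compact interval $J\subset(0,\infty)$.

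We wish to predict $T$ in a further independent area, with sampling variance $\tau\in(0,\bar\tau]$, given $(Q,W,Y)=(q,w,y)$. Write $\varphi_t$ for the $N(0,t)$ density and put
$$\Psi(r)=\int\varphi_{\sigma^2}(r-\beta_0-\beta_1x)\,f_U(w-x)\,dF_X(x).$$
By Bayes' formula, the conditional distribution $F=F(\cdot\mid q,w,y)$ of $T$ has density proportional to
$$\varphi_\tau(y-t)\,\Psi(t-\beta_2^{\rm T}q). \tag{2.2}$$

### 2.2 Prediction intervals

Compute the moment estimator $\hat\theta$ of Appendix B from the first $n_1=\lceil n/2\rceil$ areas. Among the other areas, let $I$ index the $N=\lceil(n-n_1)/2\rceil$ with smallest $\|Q_j\|$, and put $Z_j=Y_j-\hat\beta_2^{\rm T}Q_j$.

Let $He_k$ be the monic Hermite polynomials orthogonal with respect to $\varphi_1$. For $a,b>0$ define
$$H_k(x;a,b)=\frac{(b/a)^{k/2}}{\sqrt{k!}}\,\varphi_a(x)\,He_k\Big(x\sqrt{a^{-1}+b^{-1}}\Big).$$
Convolution with $\varphi_t$ changes $(a,b)$ into $(a+t,b-t)$, which allows us to remove the sampling errors exactly.

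Let $K$ be a symmetric, infinitely differentiable kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i<\ell$. Write $K_h=h^{-1}K(\cdot/h)$. For constants $a>\bar\tau$ and $b>0$ specified in Section 3.1, put
$$B=\frac{a(b+\bar\tau)}{b(a-\bar\tau)},\qquad h_k=h\,(k+1)^4B^k,$$
$$\hat c_k=\frac1N\sum_{j\in I}K_{h_k}(W_j-w)\,H_k(Z_j;a-\tau_j,b+\tau_j),$$
$$\widehat\Psi(r)=\sqrt{2\pi(a+b)}\sum_{k\ge0:\,h_k\le1}\hat c_k\,H_k(r;b,a). \tag{2.3}$$
Coefficients of high order are noisier but also smaller, so we smooth them more heavily.

Let $\widehat F$ have density proportional to
$$\varphi_\tau(y-t)\max\{\widehat\Psi(t-\hat\beta_2^{\rm T}q),0\}. \tag{2.4}$$
If this cannot be normalised, take $\widehat F=N(y,\tau)$. A prediction interval of level $1-\alpha$ is any interval of $\widehat F$-probability $1-\alpha$. We write $t_\alpha$ and $\hat t_\alpha$ for the $\alpha$-quantiles of $F$ and $\widehat F$.

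## 3 Theoretical properties

### 3.1 Conditions

Fix $w\in\mathbb R$, $\ell>0$, an integer $d\ge\ell$, a tail index $\lambda\ge0$ and $L\ge1$. Define
$$m_g(z)=\int g(x)f_U(z-x)\,dF_X(x),\qquad \omega(x)=e^{\lambda\beta_1^2x^2/2},\qquad \|g\|_\lambda=\max_{0\le i\le d}\sup_x\frac{|g^{(i)}(x)|}{\omega(x)}.$$
Let $\mathcal P(\ell,\lambda,L)$ be the class of models (2.1) satisfying the following conditions.

**(C1)** The quantities $|\beta_0|$, $|\beta_1|$, $\|\beta_2\|$, $E\|Q\|^4$, $EX^4$ and $EU^4$ are at most $L$. The variance of $X$, the eigenvalues of ${\rm var}(Q)$ and $\int_{|x|\le L}f_U(w-x)\,dF_X(x)$ are at least $1/L$.

**(C2)** $m_\omega(z)\le L$ for $|z-w|\le1$.

**(C3)** For each $d$ times continuously differentiable $g$ with $\|g\|_\lambda<\infty$, there is a polynomial $P_g$ of degree less than $\ell$ such that
$$|m_g(z)-P_g(z)|\le L\|g\|_\lambda|z-w|^\ell\quad\text{for }|z-w|\le1.$$

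When $\lambda=0$, (C2) says only that the density $f_W$ is bounded near $w$. Condition (C3) is the counterpart of (3.3) in DDHW. It is not a formal consequence of that condition, which concerns two particular families of functions $g$. Appendix C gives simple sufficient conditions, which allow Laplace, uniform and normal errors.

For $0<\sigma^2<s$, put $\gamma=\sigma^2/s$ and $\zeta=\{\lambda s/(2+\lambda s)\}^{1/2}$, and define
$$\kappa(\lambda,\sigma^2,s)=\frac{1}{\operatorname{artanh}\zeta}\operatorname{artanh}\Big(\zeta\,\frac{\gamma+\lambda\sigma^2}{1+\lambda\sigma^2}\Big),\qquad \kappa(0,\sigma^2,s)=\gamma. \tag{3.1}$$
This function is continuous and takes values in $(0,1)$. Set
$$\kappa_*=\min_{\sigma^2\in J}\kappa(\lambda,\sigma^2,\sigma^2+\bar\tau),\qquad \ell^*=\frac{\kappa_*}{2(1-\kappa_*)}.$$

From now on $s=\sigma^2+\bar\tau$. Call $(a,b)$ *admissible for* $\sigma^2$ if $a>\bar\tau$, $b>\sigma^2$ and
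$$\frac1{b-\sigma^2}-\frac1{a+\sigma^2}<2\lambda,\qquad \frac1{b+\bar\tau}-\frac1{a-\bar\tau}<\frac{\lambda}{1+\lambda s},\qquad B^{2\ell}<A\equiv\frac{b(a+\sigma^2)}{a(b-\sigma^2)}. \tag{3.2}$$
Appendix B gives explicit admissible pairs whenever $\ell<\ell^*$, and a rule that selects one from a finite list using $\hat\sigma^2$. We use that pair in (2.3).

### 3.2 Convergence rates of the conditional distribution estimator

Fix compact sets $\mathcal Q$ and $\mathcal Y$, and define the total variation loss
$$\Delta=\sup_{q\in\mathcal Q,\,y\in\mathcal Y}\ \sup_{D\text{ Borel}}\big|\widehat F(D\mid q,w,y)-F(D\mid q,w,y)\big|.$$

**Theorem 1.** *(i) If $\ell<\ell^*$, there is a constant $C$ such that, for all $n\ge4$ and $0<h\le1$,*
$$\sup_{\mathcal P(\ell,\lambda,L)}E\Delta\le C\{(nh)^{-1/2}+h^\ell\}. \tag{3.3}$$
*In particular, $h=n^{-1/(2\ell+1)}$ gives the rate $n^{-\ell/(2\ell+1)}$.*

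*(ii) For every $\ell>0$, the same bound holds over the models in $\mathcal P(\ell,0,L)$ for which $|X|\le L$ or $f_U$ vanishes outside $[-L,L]$, if the estimator is tuned with a sufficiently large $\lambda$.*

*(iii) If $\ell\ge\ell^*$ then, for each $\varepsilon>0$, the estimator can be tuned so that $\sup_{\mathcal P(\ell,\lambda,L)}E\Delta=O(n^{-\kappa_*/2+\varepsilon})$.*

Next we give lower bounds. Fix $q$ and $y$. For a class $\mathcal C$ of models, let
$$\mathcal R_n(\mathcal C)=\inf_{\widetilde F}\sup_{\mathcal C}E\sup_t|\widetilde F(t)-F(t\mid q,w,y)|.$$
The infimum is over all estimators, including those that are given $\theta$ and $\sigma_U^2$.

**Theorem 2.** *Let $w\in\mathbb R$, $\ell>0$ and $\lambda\ge0$ be arbitrary.*

*(i) Let $\mathcal C$ consist of the models in $\mathcal P(\ell,\lambda,L)$ with $|X|\le L$. If $L$ is sufficiently large, then $\mathcal R_n(\mathcal C)\ge cn^{-\ell/(2\ell+1)}$ for some $c>0$ and all large $n$. If $\ell\ge2$, this remains true when $\mathcal C$ is restricted to the single error density $f_U(u)=e^{-|u|}/2$.*

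*(ii) Suppose that $\tau_j=\bar\tau$ for all $j$. Let $\mathcal C$ consist of the models in $\mathcal P(\ell,\lambda,L)$ in which $X$ is normal, $f_U\le L$ is symmetric, and its characteristic function satisfies $L^{-1}\le(1+t^2)\phi_U(t)\le L$. For each $\varepsilon>0$, if $L$ is sufficiently large, then $\mathcal R_n(\mathcal C)\ge n^{-\kappa_*/2-\varepsilon}$ for all large $n$.*

Thus, for equal sampling variances, the supremum of the numbers $e$ such that the minimax risk over $\mathcal P(\ell,\lambda,L)$ is $O(n^{-e})$ for every $L$ equals
$$\min\Big\{\frac{\ell}{2\ell+1},\ \frac{\kappa_*}2\Big\}.$$
When $\lambda=0$, $\kappa_*$ is the smallest value over $J$ of the Fay–Herriot shrinkage factor $\sigma^2/(\sigma^2+\bar\tau)$. The errors in part (ii) have characteristic functions of Laplace order. If their distribution were known, Theorem 4 below would give the rate $n^{-\ell/(2\ell+1)}$ on that same class. There, the loss above the threshold is caused entirely by not knowing $f_U$.

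### 3.3 Theoretical properties of quantiles and prediction intervals

Let $\mathcal X$ denote the data from the $n$ areas.

**Theorem 3.** *Assume the conditions of Theorem 1(i) or (ii), and put $r_n=(nh)^{-1/2}+h^\ell$. The following hold uniformly over the class concerned.*

*(i) Any intervals $\widehat{\mathcal I}_\alpha$ of $\widehat F$-probability $1-\alpha$ satisfy*
$$E\sup_{q\in\mathcal Q,\,y\in\mathcal Y}\ \sup_{0<\alpha<1}\big|P(T\in\widehat{\mathcal I}_\alpha\mid q,w,y,\mathcal X)-(1-\alpha)\big|\le Cr_n.$$

*(ii) If $r_n\to0$, then $\hat t_\alpha-t_\alpha=O_p(r_n)$, uniformly in $q\in\mathcal Q$, $y\in\mathcal Y$ and $\alpha$ in compact subsets of $(0,1)$.*

*Conversely, for any class $\mathcal C$ and any upper prediction limits $\tilde t_\alpha$,*
$$\sup_{\mathcal C}E\sup_{0<\alpha<1}\big|P(T\le\tilde t_\alpha\mid q,w,y,\mathcal X)-\alpha\big|\ge\mathcal R_n(\mathcal C).$$

Part (i) also bounds the error of the coverage averaged over $\mathcal X$. Cancellation can make that error smaller, and our lower bounds do not apply to it.

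## 4 Estimating $F$ when the error distribution is known

Suppose now that $f_U$ is known and that
$$f_U\le L,\qquad |\phi_U(t)|\le L\,|\phi_U(t+u)|\quad\text{for all }t\in\mathbb R,\ |u|\le1. \tag{4.1}$$
For large $L$, this holds whenever $f_U$ is bounded and $|\phi_U(t)|\asymp(1+|t|)^{c_1}e^{-c_2|t|}$. It therefore covers every error distribution allowed by (3.1) of DDHW. It also covers logistic errors, centred gamma errors of shape at least one, and Student errors with more than four degrees of freedom. Define
$$\hat\mu(u)=\frac1{2\pi N}\sum_{j\in I}\int\phi_K(ht)\,\frac{\phi_U(t)}{\phi_U(t+u)}\,e^{i(t+u)W_j-itw}\,dt,$$
where $\phi_K$ is the Fourier transform of $K$. In (2.4), use
$$\widehat\Psi(r)=\Re\,\frac1{2\pi}\int e^{-iu(r-\hat\beta_0)-\hat\sigma^2u^2/2}\,\hat\mu(\hat\beta_1u)\,du. \tag{4.2}$$

**Theorem 4.** *For every $\ell>0$, this estimator satisfies the bound (3.3), and parts (i) and (ii) of Theorem 3, over the models in $\mathcal P(\ell,0,L)$ that satisfy (4.1).*

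Theorem 2(i) rules out a uniform root-$n$ rate at every $w$. A minimax bound does not by itself contradict a statement about a fixed model, so we also examine the DDHW estimator directly. Let $G_x$ be the normal distribution function with mean $\{\sigma^2y+\tau(\beta_0+\beta_1x+\beta_2^{\rm T}q)\}/(\sigma^2+\tau)$ and variance $\sigma^2\tau/(\sigma^2+\tau)$. Then
$$F(t)=\frac{m_{g_1}(w)}{m_{g_2}(w)},\qquad g_2(x)=\varphi_{\sigma^2+\tau}(y-\beta_0-\beta_1x-\beta_2^{\rm T}q),\qquad g_1(x)=g_2(x)G_x(t). \tag{4.3}$$
Their estimator (2.7), which we call $\widehat F_{\rm D}$, substitutes into (4.3) root-$n$ consistent parameter estimators and a deconvolution kernel estimator of the density $f_X$.

**Theorem 5.** *Let $f_U(u)=e^{-|u|}/2$, let $X$ be nondegenerate normal, let $\beta_1\ne0$, and let $Q$ have finite fourth moments and nonsingular covariance matrix. Compute $\widehat F_{\rm D}$ with $h=n^{-c}$, $0<c<1$, and a symmetric kernel $K_0$ whose Fourier transform is smooth, compactly supported and equal to one near zero. Then, for every $(t,q,w,y)$,*
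$$\sqrt{nh}\,\{\widehat F_{\rm D}(t)-F(t)\}\xrightarrow{D}N\bigg(0,\ \Big[\frac{g_2(w)\{G_w(t)-F(t)\}}{m_{g_2}(w)}\Big]^2f_W(w)\int K_0^2\bigg).$$
*For every $(q,w,y)$, the variance is positive on a nonempty open set of values of $t$.*

This example satisfies the hypotheses of Theorem 1 of DDHW for every integer $\ell$ (Appendix F). For $w\ne0$, that theorem would force the limit to be zero, so that part of it is false. In Step 5 of their Appendix F, the term $R_{64}$ is asserted to be bounded. However, it integrates a product of two factors that oscillate at the same frequency $w$, and these need not cancel.

## 5 Technical arguments

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $h$, $j$, $k$ or the member of the class under consideration.

### 5.1 Proof of Theorem 1

Let $\mathcal G$ be the sigma-field generated by the first $n_1$ areas and all the $Q_j$. Given $\mathcal G$, the quantities $\hat\theta$, $I$, $a$ and $b$ are fixed, and the vectors $(X_j,U_j,V_j,\epsilon_j)$, $j\in I$, are independent with their original laws. Put $\|f\|_*=\sup_r|f(r)|e^{-r^2/(4\bar\tau)}$.

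*Step 1: Reduction to the estimation of $\Psi$.* With $\eta_0\le1$ as in Appendix B, define
$$\mathcal E=\Big\{\|\hat\theta-\theta\|\le\eta_0,\ \max_{j\in I}\|Q_j\|\le2L+2\Big\}.$$
The maximum is at most twice the average of $\|Q_j\|$ over $j>n_1$. Hence Chebyshev's inequality and (B.1) give $P(\mathcal E^c)\le Cn^{-1/2}$.

For nonnegative integrable $f_0$ and $f_1$, the total variation distance between their normalised versions is at most $\int|f_1-f_0|/\int f_0$. Apply this to (2.2) and (2.4). By (C1), the integral of (2.2) is at least $c$ on $\mathcal Q\times\mathcal Y$. By (C2), $|\Psi'|\le C$. Therefore, on $\mathcal E$,
$$\Delta\le C\sup_{q,y}\int\varphi_\tau(y-t)\Big\{\|\widehat\Psi-\Psi\|_*\,e^{(t-\hat\beta_2^{\rm T}q)^2/(4\bar\tau)}+\|\hat\theta-\theta\|\Big\}dt.$$
Since $\tau\le\bar\tau$ and $\Delta\le1$, it follows that
$$E\Delta\le C\,E\big(1_{\mathcal E}\,E_{\mathcal G}\|\widehat\Psi-\Psi\|_*\big)+Cn^{-1/2}. \tag{5.1}$$
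From here on we work on $\mathcal E$, where (3.2) holds with a uniform margin. Since $a>\bar\tau$, (A.2) gives
$$\|H_k(\cdot\,;b,a)\|_*\le C(a/b)^{k/2}. \tag{5.2}$$

*Step 2: Bias.* Put $\delta_j=(\beta_2-\hat\beta_2)^{\rm T}Q_j$. Then $|\delta_j|\le C\|\hat\theta-\theta\|\le C$ for $j\in I$, and $Z_j=\beta_0+\delta_j+\beta_1X_j+V_j+\epsilon_j$. Define
$$g_{jk}(x)=H_k(\beta_0+\delta_j+\beta_1x;\,a+\sigma^2,b-\sigma^2).$$
Integrating out $V_j+\epsilon_j$ by (A.1), we get
$$E_{\mathcal G}\hat c_k=\frac1N\sum_{j\in I}\int K_{h_k}(z-w)\,m_{g_{jk}}(z)\,dz.$$
The first inequality in (3.2) is strict, so $\omega$ absorbs both the bounded shift and the polynomial factor in (A.2). Thus
$$\|g_{jk}\|_\lambda\le C(k+1)^{d/2}\Big(\frac{b-\sigma^2}{a+\sigma^2}\Big)^{k/2}=C(k+1)^{d/2}(b/a)^{k/2}A^{-k/2}. \tag{5.3}$$

Put $c_k=N^{-1}\sum_{j\in I}m_{g_{jk}}(w)$. Take $t=\sigma^2$ and $u=\beta_0+\delta_j+\beta_1x$ in (A.3), and integrate against $f_U(w-x)\,dF_X(x)$. Termwise integration is justified by (C2), (5.2), (5.3) and $A>1$. We obtain
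$$\bar\Psi(r)\equiv\frac1N\sum_{j\in I}\Psi(r-\delta_j)=\sqrt{2\pi(a+b)}\sum_{k\ge0}c_kH_k(r;b,a).$$
Moreover, $\|\bar\Psi-\Psi\|_*\le C\|\hat\theta-\theta\|$.

If $h_k\le1$, then (C3) and the moment conditions on $K$ give
$$|E_{\mathcal G}\hat c_k-c_k|\le Ch_k^\ell\max_j\|g_{jk}\|_\lambda.$$
If $h_k>1$, then (C2) gives the same bound for the omitted coefficient $|c_k|$. Consequently, by (5.2), (5.3) and $B^{2\ell}<A$,
$$\|E_{\mathcal G}\widehat\Psi-\bar\Psi\|_*\le Ch^\ell\sum_{k\ge0}(k+1)^{4\ell+d/2}\big(B^\ell A^{-1/2}\big)^k\le Ch^\ell. \tag{5.4}$$

*Step 3: Variance.* By (A.1), $H_k(\cdot\,;a-\tau_j,b+\tau_j)$ is the convolution of $H_k(\cdot\,;a-\bar\tau,b+\bar\tau)$ with the $N(0,\bar\tau-\tau_j)$ law. Put $u=\beta_0+\delta_j+\beta_1x$ and $v=(b+\bar\tau)^{-1}-(a-\bar\tau)^{-1}$. The second inequality in (3.2) implies $vs<1$ and $v/(1-vs)<\lambda$. By Jensen's inequality and (A.2),
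$$\begin{aligned}
E_{\mathcal G}\{H_k(Z_j;a-\tau_j,b+\tau_j)^2\mid X_j=x,U_j\}
&\le C\Big(\frac{b+\bar\tau}{a-\bar\tau}\Big)^k\int e^{vz^2/2}\varphi_s(z-u)\,dz\\
&\le C(bB/a)^k\exp\Big\{\frac{vu^2}{2(1-vs)}\Big\}\\
&\le C(bB/a)^k\,\omega(x).
\end{aligned}$$
For $h_k\le1$, (C2) now gives
$${\rm var}_{\mathcal G}(\hat c_k)\le\frac{C(bB/a)^k}{Nh_k}\le\frac{C(b/a)^k}{nh\,(k+1)^4}.$$
Hence, by (5.2),
$$E_{\mathcal G}\|\widehat\Psi-E_{\mathcal G}\widehat\Psi\|_*\le C(nh)^{-1/2}\sum_{k\ge0}(k+1)^{-2}. \tag{5.5}$$

*Step 4: Completion.* Part (i) follows from (5.1), (5.4), (5.5), the bound on $\bar\Psi-\Psi$ and (B.1).

For part (ii), multiply $g$ by a fixed smooth function of compact support that equals one for $|x|\le|w|+L+1$. This does not change $m_g$ on $[w-1,w+1]$, and the product has $\|\cdot\|_0$-norm at most $C\|g\|_\lambda$. So, for each $\lambda$, the class in (ii) is contained in some $\mathcal P(\ell,\lambda,L')$. As $\lambda\to\infty$, both arguments of artanh in (3.1) differ from one by a quantity of exact order $1/\lambda$, uniformly over $J$. The numerator and denominator are therefore both $\frac12\log\lambda+O(1)$. Thus $\ell^*\to\infty$, and part (i) applies for large $\lambda$.

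For part (iii), (C2) and (C3) bound $P_g$ on $[w-1,w+1]$ by $2L\|g\|_\lambda$. Its coefficients in powers of $z-w$ are then at most $C\|g\|_\lambda$. Truncating $P_g$ shows that (C3) holds for every $\ell'<\ell$, with a larger $L$. Apply part (i) with $\ell'$ just below $\ell^*$, and note that $\ell^*/(2\ell^*+1)=\kappa_*/2$. ∎

### 5.2 Proof of Theorem 2

For probability measures $P_0$ and $P_1$, we have $\int\min(dP_0,dP_1)\ge\frac12e^{-{\rm KL}(P_1,P_0)}$ and ${\rm KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4). Suppose that two members of $\mathcal C$ have the same $(\theta,\sigma_U^2)$, and that their $\chi^2$ divergence in each area is at most $C/n$. The triangle inequality then gives
$$\mathcal R_n(\mathcal C)\ge c\sup_t|F_1(t)-F_0(t)|, \tag{5.6}$$
where $F_0$ and $F_1$ are the two conditional distributions. In all constructions we take $\beta_0=-w$, $\beta_1=1$, $\beta_2=0$, $Q$ standard normal, and $\sigma^2$ attaining $\kappa_*$. Condition (C1) is then immediate for large $L$.

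#### 5.2.1 Proof of part (i)

Let $h=n^{-1/(2\ell+1)}$. Let $\xi$ be smooth and supported in $(-1,1)$, with $\xi(0)=1$ and vanishing moments of orders 0, 1 and 2. Put $\xi_h=h^\ell\xi(\cdot/h)$, and let $c_0>0$ be small. Both pairs below satisfy (C2) and (C3), by Appendix C and the cut-off argument in Step 4 above.

*Step 1: Unknown errors.* Let $X=w\pm1$ with equal probabilities, and take
$$f_{U,0}=\varphi_1,\qquad f_{U,1}=\varphi_1+c_0\xi_h(\cdot-1).$$
These densities have equal means and variances. Their $\chi^2$ divergence is $O(h^{2\ell+1})=O(1/n)$, and it bounds that of the observations. Each $F_i$ is a mixture of the distinct distributions $G_{w-1}$ and $G_{w+1}$. The odds of the first component are fixed under $F_0$, and are multiplied by $1+c_0h^\ell/\varphi_1(1)$ under $F_1$. Hence $\sup|F_1-F_0|\ge ch^\ell$, and (5.6) applies.

*Step 2: Laplace errors.* If $f_U(u)=e^{-|u|}/2$, then $f_U-f_U''$ is the unit mass at zero. For $g$ and $v$ that are bounded together with their first two derivatives, integration by parts gives
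$$\int g(x)f_U(z-x)\{v(x)-v''(x)\}\,dx=g(z)v(z)+\int R_g(z,x)v(x)\,dx, \tag{5.7}$$
where $R_g(z,x)=\{2\,{\rm sgn}(x-z)g'(x)-g''(x)\}f_U(z-x)$.

Let $f_{X,0}$ be a smooth density of compact support that is positive on $[w-1,w+1]$. Put $f_{X,1}=f_{X,0}+c_0(\xi_h-\xi_h'')(\cdot-w)$. For $\ell\ge2$ this is a density, with Hölder norm of order $\ell-2$ bounded in $h$.

Put $s_j=\sigma^2+\tau_j$. By (5.7), the two densities of $(W_j,Y_j)$ at $(z,y')$ differ by at most
$$Ce^{C|y'|}\varphi_{s_j}(y')\,e^{-|z-w|}\big\{h^\ell\,1(|z-w|\le h)+h^{\ell+1}\big\}.$$
The density under $f_{X,0}$ is at least $c\,\varphi_{s_j}(y')e^{-|z-w|}$. Thus $\chi^2\le Ch^{2\ell+1}=C/n$.

Also by (5.7), each $m_{g_i}(w)$ in (4.3) changes by $c_0h^\ell g_i(w)+O(h^{\ell+1})$. Therefore
$$F_1(t)-F_0(t)=c_0h^\ell\,\frac{g_2(w)\{G_w(t)-F_0(t)\}}{m_{g_2}(w)}+o(h^\ell).$$
Now $F_0$ is a nondegenerate location mixture of the $G_x$, so its variance exceeds that of $G_w$. Hence $F_0(t)\ne G_w(t)$ for some $t$, and (5.6) completes the proof. ∎

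#### 5.2.2 Proof of part (ii)

*Step 1: The two models.* Let $X\sim N(w,\nu)$, and put
$$s_1=(s^{-1}+\nu^{-1})^{-1},\qquad \sigma_1^2=(\sigma^{-2}+\nu^{-1})^{-1}.$$
By continuity, we can fix $\nu$ large and $\lambda_1>\lambda$ so that $\kappa_1\equiv\kappa(\lambda_1,\sigma_1^2,s_1)<\kappa_*+\varepsilon$. Take $a_0,b_0,\rho,p(\cdot)$ and $A(\cdot)$ from Lemma 2 in Appendix B, applied to $(\lambda_1,\sigma_1^2,s_1)$. Let $k$ be the smallest even integer with $\rho^k\ge n$.

For $0\le t\le s_1$, define
$$\begin{aligned}\Gamma_t(u)&=k^{-4}(b_0/a_0)^{k/2}\frac{d^4}{du^4}H_k(u;b_0+t,a_0-t)\\&=\frac{k^{-4}A(t)^{-k/2}}{\sqrt{2\pi(b_0+t)}}\,\frac{d^4}{du^4}\big\{e^{-p(t)u^2/4}e_k(\varsigma_tu)\big\}.\end{aligned} \tag{5.8}$$
Here $e_k$ is the Hermite function of Appendix A, and $\varsigma_t^2=(b_0+t)^{-1}+(a_0-t)^{-1}$. By (A.1), $\Gamma_0*\varphi_t=\Gamma_t$. Take
$$f_{U,0}(u)\propto\exp(-|u|-\lambda u^2/2),\qquad f_{U,1}=f_{U,0}+\Gamma_0.$$

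*Step 2: Both models belong to $\mathcal C$.* Since $p(0)=2\lambda_1>2\lambda$, (A.2) gives
$$|\Gamma_0|\le Ck^{-2}f_{U,0},\qquad \int(|\Gamma_0|+|\Gamma_0''|)\le C/k.$$
The function $\Gamma_0$ is even and, being a fourth derivative, has vanishing moments up to order three. So, for large $n$, $f_{U,1}$ is a symmetric density with the same variance as $f_{U,0}$, and $f_{U,1}\le2f_{U,0}$.

The characteristic function of $f_{U,0}$ is a multiple of the convolution of $(1+t^2)^{-1}$ with the $N(0,\lambda)$ law. It has exact order $(1+t^2)^{-1}$, because
$$\frac1{2(1+x^2)}\le\frac{1+t^2}{1+(t-x)^2}\le2(1+x^2).$$
The Fourier transform of $\Gamma_0$ is at most $Ck^{-1}(1+t^2)^{-1}$ in modulus. Thus both characteristic functions satisfy the required bounds.

For $|z-w|\le1$ we have $\omega(x)f_{U,i}(z-x)\le Ce^{C|x|}$, which gives (C2). Differentiating $m_g(z)=\int(gf_X)(z-u)f_{U,i}(u)\,du$ under the integral shows, in the same way, that its first $d$ derivatives are bounded there by $C\|g\|_\lambda$. Taylor's theorem gives (C3).

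*Step 3: Divergence.* The law of $(Q_j,Y_j)$ is the same in both models. By normal regression, $W_j-w-\nu Y_j/(\nu+s)$ is independent of $(Q_j,Y_j)$ and has density $f_{U,i}*\varphi_{s_1}$.

Choose $\lambda_2\in(\lambda,\lambda_1)$. Then $f_{U,0}\ge c\,\varphi_{1/\lambda_2}$, so $f_{U,0}*\varphi_{s_1}\ge c\,\varphi_{s_1+1/\lambda_2}$. By (A.2) and Lemma 2,
$$\chi^2=\int\frac{\Gamma_{s_1}^2}{f_{U,0}*\varphi_{s_1}}\le C\rho^{-k}\int(1+|u|)^8\exp\Big\{-\frac{u^2}2\Big(\frac{\lambda_1}{1+\lambda_1s_1}-\frac{\lambda_2}{1+\lambda_2s_1}\Big)\Big\}du\le\frac Cn.$$

*Step 4: Separation.* Put $\vartheta=\nu/(\nu+\sigma^2)$. Regressing $X$ on $T$, and using the symmetry of $f_{U,i}$, gives
$$\Psi_i(t)=\varphi_{\nu+\sigma^2}(t)\,(f_{U,i}*\varphi_{\sigma_1^2})(\vartheta t).$$
Hence, for some normalising constant $M_n$, the conditional densities satisfy
$$\frac{F_1'(t)}{F_0'(t)}=M_n\{1+D_n(t)\},\qquad D_n(t)=\frac{\Gamma_{\sigma_1^2}(\vartheta t)}{(f_{U,0}*\varphi_{\sigma_1^2})(\vartheta t)}.$$

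Since $k$ is even, $e_k'(0)=0$ and $e_k(0)^2=2^{-k}\binom{k}{k/2}\ge(k+1)^{-1}$. The function $y_k(x)=e_k(x/\sqrt k)/e_k(0)$ solves
$$y_k''=-\Big(1+\frac1{2k}-\frac{x^2}{4k^2}\Big)y_k,\qquad y_k(0)=1,\quad y_k'(0)=0.$$
So $y_k$ and its first four derivatives converge to those of $\cos x$, uniformly on $[0,\pi]$. With $\varsigma=\varsigma_{\sigma_1^2}$, (5.8) and Lemma 2 give, uniformly on that interval,
$$\Gamma_{\sigma_1^2}\Big(\frac{x}{\varsigma\sqrt k}\Big)=c\,k^{-2}e_k(0)\,\rho^{-\kappa_1k/2}\{\cos x+o(1)\}.$$

Thus there are two intervals near zero, each of length at least $ck^{-1/2}$, on which $D_n$ has opposite signs and $|D_n|\ge ck^{-5/2}n^{-\kappa_1/2}$. If $M_n\ge1$, choose the interval where $D_n>0$; otherwise choose the other. Since $F_0'\ge c$ near zero, the probabilities of this interval under $F_0$ and $F_1$ differ by at least $ck^{-3}n^{-\kappa_1/2}$. The result follows from (5.6) and $k\asymp\log n$. ∎

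## A Properties of the functions $H_k$

Let $e_k(x)=He_k(x)e^{-x^2/4}/\sqrt{k!}$. We use the inequality $|e_k|\le1$ (Indritz, 1961) and the classical identities
$$2e_k'=\sqrt k\,e_{k-1}-\sqrt{k+1}\,e_{k+1},\qquad e_k''=(x^2/4-k-1/2)\,e_k.$$

**Lemma 1.** *For $a>0$, $0<t<b$ and integers $i\ge0$,*
$$H_k(\cdot\,;a,b)*\varphi_t=H_k(\cdot\,;a+t,b-t), \tag{A.1}$$
$$|\partial_x^iH_k(x;a,b)|\le C(k+1)^{i/2}(b/a)^{k/2}(1+|x|)^i\,e^{(1/b-1/a)x^2/4}, \tag{A.2}$$
$$\varphi_t(r-u)=\sqrt{2\pi(a+b)}\sum_{k\ge0}H_k(u;a+t,b-t)\,H_k(r;b,a). \tag{A.3}$$
*Here $C$ depends only on $(i,a,b)$ and is locally bounded in $(a,b)$.*

*Proof.* The Hermite generating function gives
$$H_k(x;a,b)=\frac1{\sqrt{k!}}\,\partial_z^k\Big\{e^{z^2/2}\varphi_a\big(x-z\sqrt{a+b}\big)\Big\}\Big|_{z=0}.$$
So $H_k$ is a linear combination of derivatives of $\varphi_a$, with coefficients depending only on $k$ and $a+b$. This proves (A.1).

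Next,
$$H_k(x;a,b)=(2\pi a)^{-1/2}(b/a)^{k/2}e^{(1/b-1/a)x^2/4}\,e_k\big(x\sqrt{1/a+1/b}\big).$$
The recurrence gives $|e_k^{(i)}|\le(k+i)^{i/2}$, and (A.2) follows by Leibniz's rule.

Identity (A.3) is a form of Mehler's formula. Since $t<b$, the function $\varphi_t(\cdot-u)/\varphi_b$ is square integrable with respect to $\varphi_{ab/(a+b)}=\sqrt{2\pi(a+b)}\,\varphi_a\varphi_b$. Expand it in the orthonormal Hermite polynomials for that weight. By (A.1), its $k$th coefficient is $\sqrt{2\pi(a+b)}\,(a/b)^{k/2}H_k(u;a+t,b-t)$. Multiplying by $\varphi_b$ gives (A.3) in a weighted $L^2$ sense. By (A.2) the series converges locally uniformly, so equality holds everywhere. ∎

## B Estimating the parameters and choosing $(a,b)$

Write bars and $S$ for empirical means and covariances over the first $n_1$ areas. Define
$$\hat\beta_1=\frac{S_{WY}}{S_{WW}-\sigma_U^2},\qquad \hat\beta_2=S_{QQ}^{-1}S_{QY},\qquad \hat\beta_0=\bar Y-\hat\beta_1\bar W-\hat\beta_2^{\rm T}\bar Q,$$
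with undefined values set to zero. Let $\hat\sigma^2$ be the point of $J$ nearest to
$$S_{YY}-n_1^{-1}\sum_{j\le n_1}\tau_j-\hat\beta_1S_{WY}-\hat\beta_2^{\rm T}S_{QY}.$$

Then $\hat\theta$ is a function of empirical first and second moments, with $Y_j^2-\tau_j$ in place of $Y_j^2$, and $\theta$ is the same function of their expectations. By (C1), these moments have variances at most $C/n$, and the function is uniformly Lipschitz on a ball of fixed radius about their expectations. Hence
$$E\min(1,\|\hat\theta-\theta\|)\le Cn^{-1/2}. \tag{B.1}$$

**Lemma 2.** *Let $\lambda>0$ and $0<\sigma^2<s$, with $\zeta$ as in (3.1). Put $\rho=(1+\zeta)/(1-\zeta)$, $a_0=s\rho/\zeta$, $b_0=s/(\rho\zeta)$ and*
$$p(t)=\frac1{b_0+t}-\frac1{a_0-t},\qquad A(t)=\frac{a_0(b_0+t)}{b_0(a_0-t)}.$$
*Then $a_0>s$ and*
$$p(0)=2\lambda,\qquad p(s)=\frac\lambda{1+\lambda s},\qquad A(s)=\rho,\qquad A(\sigma^2)=\rho^{\kappa(\lambda,\sigma^2,s)}.$$

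*Proof.* Since $\lambda s=2\zeta^2/(1-\zeta^2)$, we have $\zeta(\rho-\rho^{-1})=2\lambda s$ and $\rho+\rho^{-1}=2(1+\lambda s)$. Also
$$a_0-s=\frac{s(1+\zeta^2)}{\zeta(1-\zeta)},\qquad b_0+s=\frac{s(1+\zeta^2)}{\zeta(1+\zeta)}.$$
These give all the claims but the last. Finally, $A(\sigma^2)=(1+\gamma\zeta\rho)/(1-\gamma\zeta/\rho)$, so
$$\frac{A(\sigma^2)-1}{A(\sigma^2)+1}=\frac{\gamma\zeta(\rho+\rho^{-1})}{2+\gamma\zeta(\rho-\rho^{-1})}=\zeta\,\frac{\gamma+\lambda\sigma^2}{1+\lambda\sigma^2}.$$
Now apply $\log x=2\operatorname{artanh}\{(x-1)/(x+1)\}$ to $A(\sigma^2)$ and to $\rho$. ∎

Suppose that $\ell<\ell^*$ and $\sigma^2\in J$. If $\lambda>0$, choose $\lambda'\in(0,\lambda)$ such that $\kappa'=\kappa(\lambda',\sigma^2,s)$ still satisfies $2\ell(1-\kappa')<\kappa'$. Apply Lemma 2 with $\lambda'$, and take $a=a_0-\sigma^2$ and $b=b_0+\sigma^2$. Then $A=\rho^{\kappa'}$ and $AB=\rho$, so (3.2) holds.

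If $\lambda=0$, take $b=a+3\sigma^2$. The first two inequalities in (3.2) hold for $a>\bar\tau$. The third holds for large $a$, because $\log A/\log B\to\sigma^2/\bar\tau>2\ell$.

Admissibility is an open condition on $\sigma^2$. So $J$ is covered by finitely many open intervals $O_i$, each with a pair $(a_i,b_i)$ that is admissible on its closure. By compactness, there is $\eta_0\in(0,1]$ such that every set $J\cap[x-\eta_0,x+\eta_0]$, $x\in J$, lies in some $O_i$. We use the pair belonging to the first such $i$ for $x=\hat\sigma^2$. Whenever $|\hat\sigma^2-\sigma^2|\le\eta_0$, it satisfies (3.2) with a uniform margin.

## C Discussion of the conditions in Section 3.1

For $u>0$, let $\mathcal H^u$ be the space of functions with bounded derivatives of orders $0,\ldots,\lceil u\rceil-1$, the last of which is Hölder continuous with exponent $u-\lceil u\rceil+1$. Let $\mathcal H^0$ be the space of bounded functions. By Taylor's theorem, (C2) and (C3) hold with $\lambda=0$ if the $\mathcal H^\ell$ norm of $m_g$ is at most $C\|g\|_0$. This is so in two standard cases.

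First, suppose that $f_U\in\mathcal H^\ell$. Then $F_X$ can be arbitrary, since $m_g$ is the convolution of $f_U$ with a measure of total variation at most $\|g\|_0$. Normal errors qualify for every $\ell$.

Second, suppose that the $i$th distributional derivative of $f_U$ is a finite signed measure, for an integer $0\le i\le\ell$, and that $f_X\in\mathcal H^{\ell-i}$. Then $m_g$ is bounded and $m_g^{(i)}=f_U^{(i)}*(gf_X)$ has $\mathcal H^{\ell-i}$ norm at most $C\|g\|_0$. One can take $i=0$ for any error density, $i=1$ for uniform errors, and $i=2r$ for an $r$-fold Laplace convolution.

## D Proof of Theorem 3

Part (i) follows from the definition of $\Delta$.

For part (ii), (C1) and (C2) show that the density of $F$ is at most $C\varphi_\tau(y-t)$ and is uniformly bounded below on compact sets. Since $\widehat F$ is continuous, $|F(\hat t_\alpha)-\alpha|\le\Delta$. If $\alpha\in[\alpha_0,1-\alpha_0]$ and $\Delta\le\alpha_0/2$, both quantiles therefore lie in a fixed compact set, and $|\hat t_\alpha-t_\alpha|\le C\Delta$.

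For the converse, put $\widetilde F(t)=\sup\{\alpha:\tilde t_\alpha\le t\}$, with $\sup\emptyset=0$, and $\delta=\sup_\alpha|F(\tilde t_\alpha)-\alpha|$. If $\tilde t_\alpha\le t$, then $\alpha\le F(t)+\delta$. If $\alpha<F(t)-\delta$, then $\tilde t_\alpha<t$. Thus $\sup|\widetilde F-F|\le\delta$. ∎

## E Proof of Theorem 4

Iterating (4.1) shows that $\phi_U$ has no zeros and that $|\phi_U(t)/\phi_U(t+u)|\le L^{1+|u|}$ for all $u$.

Let $\mu(u,z)=\int e^{iux}f_U(z-x)\,dF_X(x)$. Its Fourier transform in $z$ is $\phi_X(t+u)\phi_U(t)$. Hence
$$E_{\mathcal G}\hat\mu(u)=\int K_h(z-w)\mu(u,z)\,dz,$$
and by (C3) this differs from $\mu(u,w)$ by at most $C(1+|u|)^dh^\ell$. Since $f_W\le L$, Plancherel's identity gives ${\rm var}_{\mathcal G}\hat\mu(u)\le CL^{2|u|}/(nh)$.

Replacing $\hat\mu$ by $\mu(\cdot,w)$ in (4.2) gives $\Psi_{\hat\theta}$, the function $\Psi$ with $\hat\theta$ in place of $\theta$. On $\mathcal E$, defined with $\eta_0=1$, we therefore have
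$$E_{\mathcal G}\sup_r|\widehat\Psi-\Psi_{\hat\theta}|\le C\{(nh)^{-1/2}+h^\ell\}\int e^{-cu^2+C|u|}\,du.$$
By the mean value theorem and $f_U\le L$,
$$\sup_r|\Psi_{\hat\theta}-\Psi|\le C\|\hat\theta-\theta\|\,E(1+|X|).$$
Now apply (5.1) and (B.1). The arguments of Appendix D apply unchanged. ∎

## F Proof of Theorem 5

For Laplace errors, $f_X=f_W-f_W''$. The deconvolution estimator is $\hat f_W-\hat f_W''$, where $\hat f_W$ is the ordinary kernel density estimator based on $K_0$. By (5.7), the numerator and denominator of $\widehat F_{\rm D}$ are
$$\hat m_i=\hat g_i(w)\hat f_W(w)+\int R_{\hat g_i}(w,x)\hat f_W(x)\,dx,\qquad i=1,2,$$
where $\hat g_i$ uses the estimated parameters. The same identity without hats gives $m_{g_i}(w)$.

The difference $\hat g_i-g_i$ and its first two derivatives are bounded by $O_p(n^{-1/2})(1+|x|)$. Thus $\sup_x|R_{\hat g_i}(w,x)-R_{g_i}(w,x)|=O_p(n^{-1/2})$, while $\int|\hat f_W|\le\int|K_0|$. Next, $\int R_{g_i}(w,x)\hat f_W(x)\,dx$ is an average of independent, uniformly bounded variables. Finally, $\sup|E\hat f_W-f_W|=O(h^M)$ for every $M$, because $\phi_W$ has Gaussian decay and $\phi_{K_0}=1$ near zero. Therefore
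$$\hat m_i-m_{g_i}(w)=g_i(w)\{\hat f_W(w)-E\hat f_W(w)\}+O_p(n^{-1/2}),$$
and so
$$\widehat F_{\rm D}(t)-F(t)=\frac{g_2(w)\{G_w(t)-F(t)\}}{\hat m_2}\{\hat f_W(w)-E\hat f_W(w)\}+O_p(n^{-1/2}).$$
The limit follows from Lyapunov's central limit theorem for $\hat f_W(w)$. As in Section 5.2.1, $F$ has larger variance than $G_w$, so these two continuous functions differ on a nonempty open set. ∎

It remains to check the hypotheses of Theorem 1 of DDHW, in their numbering, with $r=1$. The function $\psi_i=g_if_U(w-\cdot)$ has a first derivative that jumps at $w$. Elsewhere it is smooth, with exponentially decaying derivatives. By (5.7) with $v(x)=e^{itx}$, its Fourier transform divided by $\phi_U$ equals
$$g_i(w)e^{itw}+\int R_{g_i}(w,x)e^{itx}\,dx,$$
which is bounded and has a bounded derivative. Together with $t^2\phi_U(t)=t^2/(1+t^2)$ and the Gaussian decay of $\phi_W$, this gives their (3.1) and (3.2). Their (3.3) holds for every $\ell$ because $f_X$ has bounded derivatives of all orders. Their (3.5) holds because $K_0$ is rapidly decreasing, integrates to one, and has all higher moments equal to zero. Their moment and nonsingularity conditions hold by assumption.
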